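# Tight Error Floors for Deterministic Global Aggregation over FedDyn Sub-Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical federated system can run FedDyn inside each regional sub-center and leave the disagreement between sub-centers to the global server. HGA-FL is built this way: a sub-center restarts from the global model, runs $R$ inner rounds, and keeps its dual variables for the next call. We determine how accurate this design can become when only the global rule is changed. Suppose the losses are $L$-smooth and possibly nonconvex, local problems are solved exactly, $R\ge2$, and the penalty satisfies $\alpha\ge33LR$. Put $\ell=L/\alpha$, and let $\bar\sigma$ and $\sigma_g$ bound gradient diversity within and across sub-centers. For a large enough initial gap, the smallest gradient norm that a deterministic rule can guarantee in a dimension-independent number of steps is $\Theta(\ell\min\{\bar\sigma,R\ell\sigma_g\})$. If sub-centers upload all their intermediate aggregates, it is $\Theta(\ell^2\min\{\bar\sigma,\ell\sigma_g\})$. The lower bounds also cover the HGA-FL update in dimension five. The first upper bound uses a new rule that measures the hidden dual variables through the returned models.

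**Keywords:** Hierarchical Federated Learning, Dynamic Regularization, Lower Bounds

## 1. Introduction

Local training saves communication in federated learning (FL), but on heterogeneous data it moves the fixed point away from the stationary points of the objective (Pathak and Wainwright, 2020; Charles and Konečný, 2021). With one server, this drift can be removed. SCAFFOLD uses control variates (Karimireddy et al., 2020), while FedDyn and FedPD give each client a dual variable (Acar et al., 2021; Zhang et al., 2021).

A three-tier system also has drift between its sub-centers. Fang et al. (2024) remove it by inserting a second correction into every client step. HGA-FL (Xie et al., 2024) is more modular. Its sub-centers run FedDyn and receive only models, and all calibration across sub-centers happens at the asynchronous global server. Its stated convergence bound tends to zero for exact gradients. This raises the question of what the best global rule can achieve with those sub-centers.

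Existing lower bounds do not answer it. Glasgow et al. (2022) analyze FedAvg itself. Patel et al. (2022) let the algorithm choose its local procedure, so their bounds vanish as the number of rounds grows. The closest studies of persistent error are Mangold et al. (2025), who expand the bias of FedAvg and reduce it by extrapolation, and Wang (2026), who finds the optimal bias of averaged spectral updates and explicitly excludes persistent state. A FedDyn sub-center has such state. Its reply depends on earlier requests, so a lower bound must withstand every history the server can create.

Our contributions concern smooth losses, exact local solves, $R\ge2$ and $\alpha\ge33LR$. This includes all penalties allowed in Theorem 1 of Xie et al. (2024).

- We construct sub-centers that conceal a gradient component of order $\ell\min\{\bar\sigma,R\ell\sigma_g\}$ from every deterministic global rule in high dimension, and from the usual aggregation rules in dimension five.
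- We give a deterministic rule that matches this floor up to a constant. The floor is second order in $\ell$, whereas the HGA-FL update has rest points with error of order $R\ell\sigma_g$.
- When all intermediate aggregates are uploaded, we prove matching bounds of order $\ell^2\min\{\bar\sigma,\ell\sigma_g\}$ for deterministic rules. The extra information lowers the floor but does not remove it.

We use the classical devices of hidden directions and zero-chains (Nemirovski and Yudin, 1983; Carmon et al., 2020). An ordinary zero-chain is eventually traversed. Our instances use the inner dynamics to keep a fixed direction hidden forever.

## 2. Framework and System Model

**Table 1: Key notation.**

| Notation | Description |
|---|---|
| $M$, $N_j$ | Number of sub-centers, and of clients in sub-center $j$ |
| $w^t$, $H_t$ | Global model and buffer of $K$ sub-centers at step $t$ |
| $R$, $\alpha$, $\ell$ | Inner rounds per call, penalty, and $L/\alpha$ |
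| $u^r$, $\theta_i^r$ | Sub-center model and client model after inner round $r$ |
| $y_i^r$ | Stored gradient (dual variable) of client $i$, divided by $\alpha$ |

### 2.1. Model Aggregation Objective

The goal is a small gradient of

$$F(w)=\frac1M\sum_{j=1}^MF_j(w),\qquad F_j(w)=\frac1{N_j}\sum_{i=1}^{N_j}F_{j,i}(w),\qquad w\in\mathbb R^d.$$

### 2.2. Sub-center Local Proximal Method

Fix a sub-center $j$. Put $g_i=\nabla F_{j,i}/\alpha$, and let a bar denote the average over its clients. A *call* starts from a received model $u^0$ and runs $R$ rounds. In round $r$, client $i$ minimizes

$$F_{j,i}(\theta)-\alpha\langle y_i^{r-1},\theta\rangle+\frac\alpha2\|\theta-u^{r-1}\|^2.$$

Equations (3)–(6) of Xie et al. (2024), whose variable $h_j$ equals $\alpha\bar y$, then become

$$\theta_i^r+y_i^r=u^{r-1}+y_i^{r-1},\qquad y_i^r=g_i(\theta_i^r),\qquad u^r=\bar\theta^r-\bar y^r.\tag{1}$$

The solution is unique because $\ell<1$. Averaging and summing gives

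$$u^r=u^0+\bar y^0-\bar y^r-\sum_{s=1}^r\bar y^s.\tag{2}$$

We call $u^R$ the *reply* and $y=(y_i)_i$ the *state*. As in Algorithm 2 of that paper, the state is set to zero once and is carried from each call to the next.

With the *standard uplink* of HGA-FL, the sub-center uploads $u^R-u^0$. With the *full uplink*, it uploads $u^r-u^0$ and $\bar y^r$ for every $r$.

### 2.3. Global Aggregation

All sub-centers first receive $w^1=0$. At step $t$, the members of $H_t$ deliver their uploads, labelled by sender. A *global rule* chooses $w^{t+1}$ from everything received so far and sends it to those members. It knows all parameters in Section 3.1, and its output after $T$ steps is $w^{T+1}$.

A possibly randomized rule is *zero-respecting* if its models vanish in every coordinate in which all earlier uploads vanish. This includes the HGA-FL update, every other linear combination of fresh and cached uploads, and coordinatewise adaptive step sizes.

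Our own rule exploits the fact that a reply depends on $u^0$ and $\bar y^0$ only through their sum. The server can therefore measure a change of $\bar y^0$ by finding the change of $u^0$ that cancels it. Define

$$\phi=\begin{cases}\ell\min\{\bar\sigma,R\ell\sigma_g\}&\text{for the standard uplink},\\ \ell^2\min\{\bar\sigma,\ell\sigma_g\}&\text{for the full uplink}.\end{cases}\tag{3}$$

**Algorithm 1: Dual probing with tolerance $\varepsilon$.** Steps 1–4 concern one sub-center. Their equations are solved approximately by fixed-point iteration.

1. *Settle.* Sending $a$ repeatedly drives the state to a limit $Y(a)$ and the reply to a limit $o(a)$. Put $Y_b=Y(o^{-1}(b))$. Let $\Psi(b,u)$ be the reply to $u$ from state $Y_b$. Each evaluation of $\Psi$ begins by settling again.
2. *Match.* Given a base point $b$, define $D(a)$ by $\Psi(a,b-D(a))=\Psi(b,b)$.
3. *Reconstruct.* For $\mathbf a=(a_1,\dots,a_R)$, put
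$$S_r(\mathbf a)=D(a_r)+\sum_{s=1}^rD(a_s),\qquad A(\mathbf a)=\frac{b-\Psi(b,b)-S_R(\mathbf a)}R.$$
Solve $a_r=b-rA(\mathbf a)-S_r(\mathbf a)$ for $1\le r\le R$, and set $\hat\psi(b)=A(\mathbf a)$.
4. *Estimate $\nabla F_j(x)$.* With the standard uplink, iterate $b\leftarrow x-\hat\psi(b)$ from $b=x$ and return $\alpha(x-b)$. With the full uplink, solve $b=x-\bar Y_b$, send $x$ from state $Y_b$, and return $\alpha\bar y^1$.
5. *Descend.* Start at $x=w^1$, and put $\nu=260\phi+\varepsilon$. Let $\hat G$ be the mean of the $M$ estimates at $x$. If $\|\hat G\|\le4\nu$, output $x$. Otherwise set $x\leftarrow x-\hat G/(2L)$ and repeat.

The server probes one sub-center at a time. Whenever that sub-center is in the buffer, its next probe is broadcast as the global model. Settling later erases the effect of these broadcasts on the other sub-centers.

## 3. Convergence Analysis

### 3.1. Assumptions

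**Assumption 1** (Bounded delay). The buffers are fixed in advance, and every sub-center appears in any $\Gamma_{\max}$ consecutive buffers.

**Assumption 2** (Smoothness and gap). Every $\nabla F_{j,i}$ is $L$-Lipschitz, and $F(w^1)-\inf F\le\Delta_F$.

**Assumption 3** (Diversity within sub-centers). For all $j$ and $w$, $\frac1{N_j}\sum_i\|\nabla F_{j,i}(w)-\nabla F_j(w)\|^2\le\bar\sigma^2$.

**Assumption 4** (Global diversity). For all $w$, $\frac1M\sum_j\|\nabla F_j(w)-\nabla F(w)\|^2\le\sigma_g^2$.

An *instance* is a family of losses satisfying Assumptions 2–4. The letters $c$ and $C$ denote positive numerical constants.

### 3.2. Main Theorems and Analysis

**Theorem 1** (Lower bound). *Let $M\ge2$, $R\ge2$, $\alpha\ge33LR$, $\bar\sigma,\sigma_g>0$ and $\Delta_F\ge C\bar\sigma^2/L$. For either uplink and any fixed sequence of buffers, the following hold with two clients per sub-center.*

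*(a) On one instance in $\mathbb R^5$, every zero-respecting rule has $\|\nabla F(w^t)\|\ge c\phi$ for all $t$.*

*(b) For every $T$ and every deterministic rule, some instance in $\mathbb R^{T+5}$ has $\|\nabla F(w^t)\|\ge c\phi$ for all $t\le T+1$.*

*(c) Fix $T$ and any $B,\varsigma>0$. Suppose each uploaded vector receives independent noise $\mathcal N(0,\varsigma^2I/d)$. For all large $d$, every randomized rule with $\|w^t\|\le B$ has $\mathbb E\|\nabla F(w^{T+1})\|\ge c\phi/2$ on some instance.*

**Theorem 2** (Upper bound). *Let $R\ge2$, $\alpha\ge33LR$ and $\varepsilon>0$. Under Assumptions 1–4 and with exact uploads, Algorithm 1 outputs $x$ with $\|\nabla F(x)\|\le C\phi+6\varepsilon$ within*

$$T=\tilde{\mathcal O}\big(M\Gamma_{\max}R\,(1+L\Delta_F/\varepsilon^2)\big)$$

*global steps. The hidden logarithmic factors do not depend on $d$ or the $N_j$.*

Define the *error floor* as the infimum, over $T$ and deterministic rules, of the supremum of $\|\nabla F(w^{T+1})\|$ over instances of all dimensions. Theorems 1(b) and 2 determine it.

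**Corollary 1.** *Under Assumption 1 and the conditions of Theorem 1, the error floor is*

$$\Theta\!\left(\min\Big\{\frac{L\bar\sigma}{\alpha},\frac{RL^2\sigma_g}{\alpha^2}\Big\}\right)\ \text{with the standard uplink},\qquad\Theta\!\left(\min\Big\{\frac{L^2\bar\sigma}{\alpha^2},\frac{L^3\sigma_g}{\alpha^3}\Big\}\right)\ \text{with the full uplink}.$$

For comparison, the HGA-FL update has the familiar first-order bias of local training.

**Proposition 1.** *Let $M=K=2$, $R\ge2$ and $\alpha\ge33LR$. There is a convex one-dimensional instance with $\bar\sigma=0$ and finite gap on which HGA-FL has a rest point with $|\nabla F|\ge(R-1)\ell\sigma_g/12$.*

**Remark.** Theorem 1 of Xie et al. (2024) assumes $\alpha\ge10\sqrt{6(2+2L^2)}LR$, which implies our condition. With exact gradients and global step $T^{-1/2}$, its right-hand side tends to zero. On the instance of our Theorem 1(a), its left-hand side is at least $c^2\phi^2$. For $R\ge2$, that bound therefore cannot hold under its Assumptions 1–7 alone. Their analysis also treats inner increments as unbiased surrogate gradients, which recursion (1) does not guarantee.

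The floor needs diversity at both tiers, since Theorem 2 reaches any accuracy when $\bar\sigma=0$ or $\sigma_g=0$. It also needs $R\ge2$. For $R=1$, the settled upload at $a$ is exactly $-\nabla F_j(a)/\alpha$.

All proofs are in the Supplementary Material.

## 4. Hard Instances and Result

### 4.1. Instance Setting

Let $\beta=c_0\ell$, where $c_0\le1$ is a small numerical constant. Let $\chi$ be a smooth function of the norm of its argument, equal to $1$ for norms at most $1/8$ and to $0$ for norms at least $1/4$. The *axis* is the line spanned by the first coordinate vector $e_1$.

Each instance uses three normalized losses $f_+,f_-,f_\circ$. There are $\lfloor M/2\rfloor$ *hard* sub-centers, whose two clients hold $f_+$ and $f_-$. In another $\lfloor M/2\rfloor$ sub-centers, both clients hold $f_\circ$. Any remaining sub-center has zero losses. Put $f_\Sigma=(f_++f_-)/2+f_\circ$.

A normalized loss $f$ stands for the actual loss $\alpha\rho^2f(w/\rho)$, with $\rho$ chosen later. In units of $\rho$, recursion (1) holds with $g_i=\nabla f_i$.

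**Instance I (standard uplink).** Use coordinates $(x,q,v)\in\mathbb R\times\mathbb C\times\mathbb C$, and write $\langle a,b\rangle=\operatorname{Re}(a^*b)$ and $a\times b=\operatorname{Im}(a^*b)$. Set

$$\omega=\frac{2\pi}R,\quad\kappa=\frac1{1-\beta^2},\quad k=\beta^2(2-e^{-\mathrm i\omega}),\quad\tau=\omega-\kappa\beta^2\sin\omega,\quad n_r=-k\sum_{s=1}^re^{\mathrm is\omega}.$$

Then $\beta^2\le|k|\le3\beta^2$, $n_0=n_R=0$ and $n_{R-1}=k$. Put $x_R=2\pi$ and $x_{r-1}=x_r-d_r$ for $r=R,\dots,2$, where $d_r$ is the unique solution of

$$d_r-\kappa\beta^2\sin d_r=\tau-\kappa\,n_{r-1}\times n_r.\tag{4}$$

For $1\le r\le R$, define

$$v_r=\kappa(n_r+\beta^2e^{\mathrm ix_r}),\qquad p_r=e^{-\mathrm ix_r}v_r,\qquad\epsilon_r=k\big(e^{\mathrm i(r\omega-x_r)}-1\big).$$

The losses are $f_\circ=\tau x$ and

$$f_\pm=-\tau x+\chi(q,v)\Big[\pm\beta\langle q,e^{\mathrm ix}+v\rangle+V(e^{-\mathrm ix}v)\Big],$$

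$$V(p)=\langle k,p\rangle+\sum_{r=1}^R\langle\epsilon_r,p-p_r\rangle\,\chi\Big(\frac{p-p_r}{|k|}\Big).$$

**Instance II (full uplink).** For $a=(x,q,p,v)\in\mathbb R^4$, put

$$E_\pm(a)=-x+\beta\chi(a)(\pm q+qp\pm pv).$$

The losses are $f_\circ=x+\beta\sqrt{1+(x-1)^2}$ and $f_\pm(\theta)=\max_a\{E_\pm(a)-\frac12\|a-\theta\|^2\}$. We add an unused fifth coordinate.

### 4.2. Result and Analysis

**Proposition 2.** *Let $R\ge2$ and $\alpha\ge33LR$. Instance I has the following properties.*

*(i) The three gradients are $\mathcal O(\beta)$-Lipschitz and have norm $\mathcal O(1/R)$. Both $\|\nabla f_+-\nabla f_-\|$ and $f_\Sigma(0)-\inf f_\Sigma$ are $\mathcal O(\beta)$.*

*(ii) On the axis, $\|\nabla f_\Sigma\|\ge\beta^2/2$.*

*(iii) A hard sub-center that receives only models on the axis gives only replies on the axis.*

During a call, $x$ advances by about $2\pi$. The gradient in $v$ turns through a full circle, so the model leaves the axis and comes back. The dual variable left in $v$ would expose this excursion in the next call. The clients' disagreement in $q$ stores a second copy of it, and the two effects cancel exactly for every next model on the axis.

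**Proposition 3.** *Under the same conditions, Instance II satisfies (i) with $\mathcal O(1)$ in place of $\mathcal O(1/R)$, and $\|\nabla f_\Sigma\|\ge\beta^3$ on the axis. If a hard sub-center receives only models on the axis, all its vectors $u^r$ and $\bar y^r$ lie on the axis.*

Here a signal must pass from $q$ through $p$ to $v$ before it affects an average. This takes three consecutive rounds inside a small window. The sub-center crosses the window in one round, and a restart by the server can add only one more.

## 5. Conclusion

For smooth losses, $R\ge2$ and $\alpha\ge33LR$, we determined up to constants the dimension-free accuracy of deterministic global aggregation over exact FedDyn sub-centers. The best rule gains a factor of order $L/\alpha$ over the first-order bias of local training, and the full uplink gains another. A positive floor remains when both tiers are heterogeneous. Algorithm 1 shows attainability and is not tuned for practice. We do not settle the floor for unrestricted rules in fixed dimension, or for general randomized rules with noiseless uploads.

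# Supplementary Material

## A. Lower Bounds

Both instances satisfy $f_-=f_+\circ J$, where $J$ negates $q$ in Instance I and negates $(q,p)$ in Instance II. If all received models lie on the axis, uniqueness in (1) gives by induction

$$\theta_-^r=J\theta_+^r,\qquad y_-^r=Jy_+^r,\qquad Ju^r=u^r.\tag{5}$$

Averaging the two clients thus sets the negated coordinates to zero and keeps the others.

### A.1. Proof of Proposition 2

**Parts (i) and (ii).** Since $n_0=n_R=0$ and $|n_r-n_{r-1}|=|k|$, we have $|n_r|\le R|k|/2$ and $|n_{r-1}\times n_r|\le R|k|^2/2$. The left side of (4) has slope at least $\kappa(1-2\beta^2)$ and equals $\tau$ at $\omega$. Hence $|d_r-\omega|\le R|k|^2$. Using $R\beta\le1/33$,

$$|x_r-r\omega|\le R^2|k|^2\le\beta^2,\qquad|\epsilon_r|\le\beta^2|k|.$$

The points $e^{-\mathrm ir\omega}n_r=-k\sum_{s=0}^{r-1}e^{-\mathrm is\omega}$ are the vertices of a regular $R$-gon of side $|k|$ (a segment if $R=2$), so they are at least $|k|$ apart. Replacing $r\omega$ by $x_r$ moves each by at most $R|k|\beta^2/2\le|k|/4$. The points $p_r=\kappa(e^{-\mathrm ix_r}n_r+\beta^2)$ are therefore at least $|k|/2$ apart, and the bumps in $V$ do not overlap. It follows that

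$$e^{\mathrm ix_r}\nabla V(p_r)=ke^{\mathrm ir\omega}=n_{r-1}-n_r,\qquad|\nabla V-k|=\mathcal O(\beta^2|k|),\qquad\|\nabla^2V\|=\mathcal O(\beta^2).\tag{6}$$

Consequently $f_\pm+\tau x$ and its first two derivatives are uniformly $\mathcal O(\beta)$. Together with $0<\tau\le2\pi/R$, this proves (i). On the axis, $\nabla_vf_\Sigma=e^{\mathrm ix}\nabla V(0)$, so (6) proves (ii).

**Part (iii).** For $\|(q,v)\|<1/8$,

$$\nabla_qf_+=\beta(e^{\mathrm ix}+v),\qquad\nabla_vf_+=\beta q+e^{\mathrm ix}\nabla V(e^{-\mathrm ix}v).\tag{7}$$

All points used below have $\|(q,v)\|=\mathcal O(\beta)$, so (7) applies. The screw motion $(x,q,v)\mapsto(x+\varphi,e^{\mathrm i\varphi}q,e^{\mathrm i\varphi}v)$ changes $f_+$ by $-\tau\varphi$. Differentiating in $\varphi$ gives

$$\partial_xf_+=-\tau-q\times\nabla_qf_+-v\times\nabla_vf_+.\tag{8}$$

For $1\le r\le R$, put

$$Q_r=\beta(e^{\mathrm ix_r}+v_r)=\kappa\beta(n_r+e^{\mathrm ix_r}),\qquad\text{so that}\qquad v_r-\beta Q_r=n_r.$$

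Call a state *balanced* if $y_+=(X,Q,\beta Q)$ for some real $X$ and some $|Q|\le2\beta$. The zero state is balanced. We show that a call from a balanced state, with $u^0$ on the axis, ends in a balanced state with $u^R$ on the axis.

*Round 1.* Client $+$ solves $\theta+\nabla f_+(\theta)=(a,Q,\beta Q)$ for some real $a$. Consider

$$\theta=(x_1+\varphi,\ Q-e^{\mathrm i\varphi}Q_1,\ e^{\mathrm i\varphi}v_1).$$

By (7), $\nabla_qf_+(\theta)=e^{\mathrm i\varphi}Q_1$, so the $q$-equation holds. By (6) and (7), the left side of the $v$-equation is

$$\beta Q+e^{\mathrm i\varphi}(v_1-\beta Q_1-n_1)=\beta Q.$$

Both equations hold for every $\varphi$. Since $\partial_xf_+$ is bounded and continuous, some $\varphi$ also solves the $x$-equation. By uniqueness, this gives $\theta_+^1$.

By (1) and (5), the right side for round 2 is $u^1+y_+^1=(x_1+\varphi,e^{\mathrm i\varphi}Q_1,e^{\mathrm i\varphi}v_1)$. The past enters only through $\varphi$. The screw motion, which rotates the states, preserves the recursion, the axis and balancedness. We may therefore take $\varphi=0$.

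*Rounds $2\le r\le R$.* Suppose $u^{r-1}+y_+^{r-1}=(x_{r-1},Q_{r-1},v_{r-1})$. We claim that

$$\theta_+^r=(x_r,\ Q_{r-1}-Q_r,\ v_r),\qquad y_+^r=(-d_r,\ Q_r,\ v_{r-1}-v_r).\tag{9}$$

These vectors have the required sum, so it remains to check that $y_+^r=\nabla f_+(\theta_+^r)$. The $q$-component is the definition of $Q_r$. By (6) and (7), the $v$-component of the gradient is

$$\beta(Q_{r-1}-Q_r)+n_{r-1}-n_r=v_{r-1}-v_r.$$

By (8), its $x$-component is $-\tau-(Q_{r-1}\times Q_r-v_{r-1}\times v_r)$. When we expand the bracket, the mixed terms cancel, leaving

$$Q_{r-1}\times Q_r-v_{r-1}\times v_r=\kappa(\beta^2\sin d_r-n_{r-1}\times n_r).$$

By (4), the $x$-component is $-d_r$. This proves (9). It also gives $u^r+y_+^r=(x_r,Q_r,v_r)$, which continues the induction.

*End of the call.* Since $n_R=0$, equation (4) gives $d_R=\omega$. Hence

$$v_R=\kappa\beta^2,\qquad v_{R-1}=\kappa(k+\beta^2e^{-\mathrm i\omega})=2\kappa\beta^2,\qquad Q_R=\kappa\beta.$$

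Thus $y_+^R=(-\omega,\kappa\beta,\kappa\beta^2)$ is balanced. The $q$-component of $u^R$ vanishes by (5), and its $v$-component is $v_R-\kappa\beta^2=0$. ∎

### A.2. Proof of Proposition 3

The function $E_\pm+x$ and its first two derivatives are $\mathcal O(\beta)$. The maximization defining $f_\pm$ is therefore strongly concave, and $y=\nabla f_\pm(\theta)$ is the unique solution of

$$y=\nabla E_\pm(\theta+y).\tag{10}$$

Hence $\nabla f_\pm$ is $\mathcal O(\beta)$-Lipschitz and equals $-e_1+\mathcal O(\beta)$. Also $f_\pm=-x+\frac12+\mathcal O(\beta)$. These facts give (i).

Let $\theta=(x,0,0,0)$. If $|x-1|\le1/16$, then $\|\theta+y\|<1/8$, and (10) for $f_+$ gives

$$y_q=\beta(1+y_p),\qquad y_p=\beta(y_q+y_v),\qquad y_v=\beta y_p.$$

By symmetry, $\partial_vf_\Sigma=y_v=\beta^3/(1-2\beta^2)$. For every $x$, the last three coordinates of $\theta+y$ are $\mathcal O(\beta)$, so $\partial_xf_\pm=-1+\mathcal O(\beta^2)$. If $|x-1|>1/16$, this yields $|\partial_xf_\Sigma|\ge\beta/17-\mathcal O(\beta^2)\ge\beta^3$.

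By (1) and (10), $y_+^r=\nabla E_+(a^r)$, where $a^r=u^{r-1}+y_+^{r-1}$. Call a round *active* if $\|a^r\|<1/4$. By (2) and (5), the first coordinate of $a^r$ grows by $1-\mathcal O(\beta)\ge1/2$ between consecutive rounds of one call. Two such rounds cannot both be active. Since $R\ge2$, no three consecutive rounds in the whole history are active.

Now induct over all rounds, assuming that the earlier averages and models lie on the axis.

- An inactive round gives $y_+^r=-e_1$.
- In an active round that comes first or follows an inactive round, $a^r$ lies on the axis. Then $y_+^r$ has zero $p$- and $v$-components.
- In a second consecutive active round, $a^r$ has $p=v=0$. Since $\chi$ is radial, $\partial_vE_+(a^r)=0$.

In each case $y_+^r$ has zero $v$-component. By (5), $\bar y^r$ lies on the axis, and by (2) so does $u^r$. ∎

### A.3. Proof of Theorem 1

Choose $c_0$ so small that all normalized gradients are $\ell$-Lipschitz. For a small numerical constant $c_1$, set

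$$\alpha\rho=c_1\min\{\bar\sigma/\beta,R\sigma_g\}\ \text{ in Instance I},\qquad\alpha\rho=c_1\min\{\bar\sigma/\beta,\sigma_g\}\ \text{ in Instance II}.$$

Actual gradients are $\alpha\rho$ times normalized gradients. Propositions 2 and 3 therefore give Assumptions 2–4, with gap $\mathcal O(\alpha\rho^2\beta)=\mathcal O(\bar\sigma^2/L)$. Since $\lfloor M/2\rfloor/M\ge1/3$, they also give $\|\nabla F\|\ge c\phi$ on the axis. The losses of the other sub-centers depend only on $x$, so their uploads always lie on the axis.

**(a)** By induction, all uploads and all global models lie on the axis.

**(b)** Define a *reference run* in $\mathbb R^d$. Each sub-center feeds $(\langle e_1,w\rangle,0,0,0,0)$ to its five-dimensional instance and uploads the resulting multiples of $e_1$. For $d=T+5$, choose $U\in\mathbb R^{d\times4}$ with orthonormal columns orthogonal to $e_1$ and to the models $w^2,\dots,w^{T+1}$ of this run.

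Compose all losses with $w\mapsto(\langle e_1,w\rangle,U^\top w)$. This preserves the assumptions. On the orthogonal complement of these five directions, the states stay zero and a call leaves the model unchanged. By induction, the true run equals the reference run. Finally, smoothness gives

$$\|\nabla F(w)\|\ge c\phi-L\|U^\top w\|,\tag{11}$$

which proves (b).

**(c)** We use an information recursion in the spirit of Simchowitz et al. (2018). Draw $U$ uniformly among orthonormal four-frames orthogonal to $e_1$. Consider the joint law of $U$, the rule's seed and the noisy uploads of the first $t$ steps. Let $I_t$ be the relative entropy of this law in the true run with respect to the noisy reference run. Then $I_0=0$, and $I_t$ is nondecreasing.

In the reference run, $U$ is independent of $w^{t+1}$. Concentration on the sphere gives $\mathbb E\exp(d\|U^\top w^{t+1}\|^2/(CB^2))\le e$ there. The Donsker–Varadhan inequality then gives, in the true run,

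$$\mathbb E\|U^\top w^{t+1}\|^2\le CB^2(I_t+1)/d.\tag{12}$$

Below, $C_1,C_2,C_3$ may depend on every parameter except $d$. Recursion (1) is Lipschitz in its inputs. Given the same past models, the true and reference uploads at step $t+1$ therefore have means within $C_1\max_{s\le t+1}\|U^\top w^s\|$ of each other. The chain rule, the formula for Gaussian relative entropy and (12) give

$$I_{t+1}\le I_t+C_2\,d\sum_{s\le t+1}\mathbb E\|U^\top w^s\|^2\le I_t+C_3(I_t+1).$$

So $I_T$ is bounded independently of $d$ and of the rule. By (11) and (12), $\mathbb E\|\nabla F(w^{T+1})\|\ge c\phi/2$ for large $d$. Some fixed $U$ attains at least this average. ∎

## B. Proof of Theorem 2

Fix a sub-center, and put $g=\nabla F_j/\alpha$ and $\lambda=\ell/(1-\ell)$. Then $R\lambda\le1/32$, $\lambda\le1/64$ and $\lambda\le\frac{66}{65}\ell$. Families indexed by clients carry the root-mean-square norm, which neither averaging nor centering increases.

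Write $z^r=u^r+\bar y^r$ and $\mu_i^r=y_i^r-\bar y^r$. For $r\ge1$, equation (1) gives

$$z^r=z^{r-1}-\bar y^r=\bar\theta^r,\qquad\theta_i^r-z^r=\mu_i^{r-1}-\mu_i^r.\tag{13}$$

Also $y_i^r=G_i(u^{r-1}+y_i^{r-1})$, where $G_i(a)$ is the solution of $y=g_i(a-y)$. The map $G_i$ is $\lambda$-Lipschitz, and $G_i(x+g_i(x))=g_i(x)$. Writing $\mathbf g(x)=(g_i(x))_i$, we obtain for every $x$

$$\|y^r-\mathbf g(x)\|\le\lambda\big(\|u^{r-1}-x\|+\|y^{r-1}-\mathbf g(x)\|\big).\tag{14}$$

### B.1. Stability and Locality of a Call

**Lemma 1.** *Let $\delta$ denote the difference between two calls with arbitrary inputs and initial states. Then*

$$\|\delta u^R-\delta z^0\|\le\tfrac1{10}\|\delta z^0\|+3\lambda\|\delta\mu^0\|,\qquad\|\delta y^R\|\le1.2\lambda\big(\|\delta u^0\|+\|\delta y^0\|\big).$$

*Proof.* Let $S=\sum_{r=1}^R\|\delta y^r\|$. We have $\|\delta z^r\|\le\|\delta z^0\|+S$ and $\|\delta y^r\|\le\lambda(\|\delta z^{r-1}\|+\|\delta\mu^{r-1}\|)$. Summing over $r$ gives

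$$S\le\lambda\big(R\|\delta z^0\|+\|\delta\mu^0\|+(R+1)S\big).$$

Hence $2S\le3\lambda(R\|\delta z^0\|+\|\delta\mu^0\|)$. By (2), $\|\delta u^R-\delta z^0\|\le2S$, which proves the first bound. Since $R\ge2$, we also have $\|\delta y^R\|\le\lambda(\|\delta z^0\|+2S)$, which proves the second. ∎

The second bound shows that repeated calls with input $a$ contract to a unique state $Y(a)$, and that $Y$ is $1.25\lambda$-Lipschitz. In particular $\|\delta Y\|\le0.02\|\delta a\|$. The first bound then gives

$$\|\delta o-\delta a\|\le(0.102+0.001+0.02)\|\delta a\|\le\tfrac18\|\delta a\|.$$

Thus $o^{-1}(b)$ is the fixed point of the contraction $a\mapsto b+a-o(a)$. The map $o^{-1}$ is $\frac87$-Lipschitz, and $b\mapsto Y_b$ is $1.5\lambda$-Lipschitz.

Now fix a target $x$ and a number $\gamma\ge\|g(x)\|$. Let $\mathcal B_n$ be the closed ball of radius $nR\gamma$ around $x$. Call a state *good* if

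$$\|y-\mathbf g(x)\|\le9R\lambda\gamma\qquad\text{and}\qquad\|\mu\|\le2\bar\sigma/\alpha.$$

The centered parts of two good states differ by at most

$$m=\min\{4\bar\sigma/\alpha,\ 18R\lambda\gamma\}.$$

Let $\psi(u)$ be the solution of $\psi=g(u+\psi)$. This map is $\lambda$-Lipschitz.

**Lemma 2.** *In a call from a good state with $u^0\in\mathcal B_6$, all states are good, $\|u^r-u^0\|\le2R\gamma$, and $\|\bar y^r-\psi(u^r)\|\le\lambda m$ for $r\ge1$. For $b\in\mathcal B_4$, the state $Y_b$ is good, $o^{-1}(b)\in\mathcal B_6$, and $\|\bar Y_b-\psi(b)\|\le\lambda m$.*

*Proof.* A good state is within $9\gamma/32$ of $\mathbf g(x)$. If $y^0,\dots,y^r$ are good, (2) gives

$$\|u^r-u^0\|\le\tfrac{18}{32}\gamma+\tfrac{41}{32}R\gamma\le2R\gamma.$$

Then $u^r\in\mathcal B_8$, and (14) gives the first condition for $y^{r+1}$. Assumption 3 and (13) give $\|\mu^{r+1}\|\le\bar\sigma/\alpha+\ell\|\mu^r-\mu^{r+1}\|$, which implies the second.

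By (13), $\|\bar y^r-g(u^r+\bar y^r)\|\le\ell m$. Comparison with the equation for $\psi$ gives $\|\bar y^r-\psi(u^r)\|\le\lambda m$.

The good states form a closed set containing $\mathbf g(x)$, so $Y(a)$ is good for $a\in\mathcal B_6$. For $b\in\mathcal B_4$, the contraction $a\mapsto b+a-o(a)$ therefore maps $\mathcal B_6$ into itself. Apply the first part to the settled call at $o^{-1}(b)$, whose reply is $b$. ∎

### B.2. The Standard Uplink

**Matching.** Fix $b\in\mathcal B_2$. By Lemma 1, $u\mapsto\Psi(a,u)-u$ is $\frac1{10}$-Lipschitz. Hence $D(a)$ is the unique fixed point of a contraction, and $D(b)=0$.

The matched calls for two points $a,a'$ have the same reply, and $\delta z^0=\delta\bar Y-\delta D$. Lemma 1 gives

$$\|\delta D-\delta\bar Y\|\le4\lambda\|\delta\mu^0\|.$$

So $D$ is $2\lambda$-Lipschitz everywhere, and

$$\|D(a)-(\bar Y_a-\bar Y_b)\|\le4\lambda m\qquad\text{for }a\in\mathcal B_4.\tag{15}$$

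**Reconstruction.** Let $\mathbf u=(u^1,\dots,u^R)$ be the unobserved trajectory of the call with input $b$ and state $Y_b$. It lies in $\mathcal B_4$, so Lemma 2 gives $\|\bar y^r-\bar Y_{u^r}\|\le2\lambda m$. With (15), this yields $\|\bar y^r-\bar Y_b-D(u^r)\|\le6\lambda m$. Substitution in (2) gives

$$u^r=b-r\bar Y_b-S_r(\mathbf u)-\xi_r,\qquad\|\xi_r\|\le6(R+1)\lambda m\le9R\lambda m.$$

Taking $r=R$ shows that $A(\mathbf u)=\bar Y_b+\xi_R/R$.

Use the norm $\max_r\|a_r\|$ on trajectories. Then $A$ is $3\lambda$-Lipschitz, and the map $\mathcal T(\mathbf a)_r=b-rA(\mathbf a)-S_r(\mathbf a)$ has Lipschitz constant $6R\lambda\le3/16$. Moreover, $\mathcal T(\mathbf u)_r-u^r=\xi_r-\frac rR\xi_R$ has norm at most $18R\lambda m$. The fixed point of $\mathcal T$ is therefore within $\frac{16}{13}\cdot18R\lambda m\le m$ of $\mathbf u$. Consequently

$$\|\hat\psi(b)-\psi(b)\|\le3\lambda m+9\lambda m+\lambda m=13\lambda m.\tag{16}$$

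**Estimation.** Put $\epsilon=\varepsilon/(2\alpha)$, take $\gamma=\|g(x)\|+\epsilon$, and evaluate $\hat\psi$ to accuracy $\epsilon/2$. The point $b_\star=x-g(x)$ satisfies $b_\star=x-\psi(b_\star)$. While $b_n\in\mathcal B_2$, the iterates of Step 4 satisfy, by (16),

$$\|b_{n+1}-b_\star\|\le\lambda\|b_n-b_\star\|+13\lambda m+\epsilon/2.$$

Since $13\lambda m\le\gamma/8$, induction gives $\|b_n-b_\star\|\le\gamma$, so the iterates do stay in $\mathcal B_2$. After logarithmically many iterations, $\|b_n-b_\star\|\le14\lambda m+\epsilon$. The estimate $\hat G_j=\alpha(x-b_n)$ thus satisfies

$$\|\hat G_j-\nabla F_j(x)\|\le252\lambda\min\{\bar\sigma,R\lambda\|\nabla F_j(x)\|\}+\varepsilon.\tag{17}$$

### B.3. The Full Uplink

Take $\gamma=\|g(x)\|$. The server now observes $\bar Y_b$. By Lemma 2, the contraction $b\mapsto x-\bar Y_b$ maps $\mathcal B_1$ into itself. At its fixed point, the settled call has good states and ends with $z^R=x$.

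Since $R\ge2$, this call has $u^{R-1}-u^{R-2}=\bar y^{R-2}-2\bar y^{R-1}$. Hence

$$\|y^R-y^{R-1}\|\le\lambda\big(\|\bar y^{R-2}-2\bar y^{R-1}\|+\|y^{R-1}-y^{R-2}\|\big)\le3\lambda\gamma.$$

By (13), $\|\theta^R-x\|\le\min\{4\bar\sigma/\alpha,3\lambda\gamma\}$. Also $\|Y_b-\mathbf g(x)\|\le\lambda\|\theta^R-x\|$, because $Y_b=(g_i(\theta_i^R))_i$. In the next call the input is $x$, so (14) gains another factor $\lambda$. Computing $\hat G_j=\alpha\bar y^1$ to accuracy $\varepsilon$ gives

$$\|\hat G_j-\nabla F_j(x)\|\le4\lambda^2\min\{\bar\sigma,\lambda\|\nabla F_j(x)\|\}+\varepsilon.\tag{18}$$

### B.4. Descent and Number of Steps

Assumption 4 gives $\frac1M\sum_j\|\nabla F_j\|\le\|\nabla F\|+\sigma_g$. Average (17) or (18), and use $252R\lambda^2\le1/8$ and $\lambda\le\frac{66}{65}\ell$. In both cases,

$$\|\hat G-\nabla F(x)\|\le\tfrac18\|\nabla F(x)\|+\nu.$$

If $\|\hat G\|\le4\nu$, then $\|\nabla F(x)\|\le6\nu$, as required. Otherwise the error is at most $\frac37\|\hat G\|$, and by smoothness the step lowers $F$ by at least $\|\hat G\|^2/(8L)\ge2\varepsilon^2/L$. There are at most $L\Delta_F/(2\varepsilon^2)$ such steps.

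It remains to count probes. Steps 1–4 use at most five nested iterations: settling, inverting $o$, matching, reconstruction and estimation. Each converges geometrically with ratio at most $3/16$, up to its evaluation error. By Lemma 1 and the continuity bound on $G_i$, an error in settling causes at most a proportional error in an evaluation. Inner tolerances of order $\varepsilon/(\alpha R)$ therefore suffice.

The iteration counts can be fixed in advance, because all initial distances have known bounds:

- Every descent iterate has $F(x)\le F(w^1)$, so $\|g(x)\|\le\gamma_0:=(\sqrt{2L\Delta_F}+\sqrt M\sigma_g+\varepsilon)/\alpha$.
- The descent inequality bounds the total length of the descent path by $\Delta_F/\varepsilon$.
- Start each iteration for a model at $x$, and each iteration for $D(a)$ at $0$. Lemma 2 with $\gamma=\gamma_0$ and the Lipschitz bounds above keep all probes within $\mathcal O(R\gamma_0)$ of $x$.
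- By the second bound of Lemma 1, all states then have norm $\mathcal O(\Delta_F/\varepsilon+R\gamma_0+\bar\sigma/\alpha)$.

Each iteration thus has logarithmic length. One application of $\mathcal T$ needs $R$ values of $D$, so one estimate needs $\tilde{\mathcal O}(R)$ probes. Each probe takes $\mathcal O(\Gamma_{\max})$ global steps, and there are $M$ sub-centers. ∎

## C. Proof of Proposition 1

Give each sub-center one client, and put $\gamma=2\sigma_g/(3\alpha)$. In the first sub-center, let

$$g(x)=\gamma+\max\{-\gamma,\min\{\ell x,\gamma\}\}.$$

Take the input $u^0=0$ and the state $y^0=\gamma/((1+\ell)^R-\ell)\le\gamma$. In the linear region of $g$, equation (13) gives

$$y^r=(\gamma+\ell y^0)(1+\ell)^{-r}\le\gamma(1+\ell)^{1-r}.$$

Hence $|z^r|\le R\gamma\le\gamma/\ell$, so the call stays in that region, and $y^R=y^0$. By (2), the upload is $-R\eta\gamma$ for a number $\eta$ with

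$$0<\eta\le\frac1R\sum_{r=0}^{R-1}(1+\ell)^{-r}\le1-\frac{(R-1)\ell}4.$$

Give the second sub-center the constant scaled gradient $-\eta\gamma$, and let its state equal this value. Its upload is $R\eta\gamma$. Both losses are convex, and their average is bounded below. The global diversity is at most $3\alpha\gamma/2=\sigma_g$.

The HGA-FL update is proportional to twice the mean fresh upload minus the mean cached upload. With the two uploads above also in the cache, both means vanish. So $w=0$ is a rest point, although

$$\nabla F(0)=\frac{\alpha\gamma(1-\eta)}2\ge\frac{(R-1)\ell\sigma_g}{12}.\qquad∎$$
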